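\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{Optimal linear Markovian representations\\ of moving averages: a two-term law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moving average over a window of length $\delta$ can be made approximately Markovian by adding $n$ linear factors to the state. We ask which factors are best. For the uniformly weighted average of a Brownian motion, we show that the least mean square error, uniformly in time and over all time-invariant linear systems with $n$ factors, is
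\[
\frac{\delta}{3\pi^4}\Big(n-\frac{1+o(1)}{2\pi^2}\log^2n\Big)^{-3}.
\]
An explicit system attains both terms. The Laguerre method needs asymptotically at least $\pi$ times as many factors, whatever its scale. When one system must serve several windows with comparable accuracies, we find its minimal dimension to first order. For controlled diffusions with Lipschitz coefficients depending on such averages, and a $W^{1,2}$ initial path, our factors give mean square error $O(n^{-3})$ on bounded time intervals, uniformly in the control.
\end{abstract}

\section{Introduction}

Consider a controlled diffusion $S$ and an output $Z$ which depend on averages of the past over three windows, of lengths $\alpha,\beta,\gamma>0$:
\begin{equation}\label{sdde}
\begin{gathered}
dS_t=b(S_t,M^\alpha_t,u_t)\,dt+\sigma(S_t,M^\beta_t,u_t)\,dW_t,\\
Z_t=M^\gamma_t,\qquad M^\delta_t=\frac1\delta\int_{t-\delta}^tS_r\,dr .
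\end{gathered}
\end{equation}
Such equations belong to the class studied by Federico and Tankov \cite{FT}, and they include the model behind moving average options \cite{BTW}. Their state is a whole segment of path. To obtain a finite-dimensional problem, one adjoins to $S$ a vector of $n$ factors,
\begin{equation}\label{factors}
dX_t=(\mathbf QX_t+\mathbf qS_t)\,dt,\qquad \mathbf Q\in\R^{n\times n},\ \mathbf q\in\R^n,
\end{equation}
and replaces each average by a linear function of $(S_t,X_t)$. In \cite{FT} the possible factors are described by certain stable subspaces of exponential polynomials. The Laguerre subspaces are then selected, being the simplest. This leaves a natural question: which stable subspace is best, and how many factors does a given accuracy require?

We answer it with two terms. Associate with the required accuracy the frequency $\Omega$ at which an ideal low-pass filter would make the same error. Then the minimal number of factors for one window of length $\delta$ is
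\begin{equation}\label{law}
\frac{\delta\Omega}{\pi}+\frac{1+o(1)}{2\pi^2}\log^2\Omega,\qquad\Omega\to\infty .
\end{equation}
This holds for the $L^2$ error on the kernel, which is the criterion of \cite{FT}. It also holds for the mean square error, uniform in time, on the average of a Brownian motion. The first term counts the degrees of freedom of a window at bandwidth $\Omega$. The second is the additional cost of updating them by an equation of the form \eqref{factors}.

In analytic terms, this is a problem of best rational approximation of a delay system in the Hardy space $H^2$. The closest earlier work is by Glover, Lam and Partington \cite{GLP1,GLP2}, who found the asymptotics of the Hankel singular values of delay systems and the optimal orders of approximation. The order $n^{-3}$ is therefore classical in systems theory, and Proposition \ref{count} below is a local form of the singular value bound. Other lower bounds for $H^2$ approximation are given in \cite{BCQ}. Sharp constants for other classes of singular functions are known in the BMO norm, where the error equals a Hankel singular value \cite{PY}. Legendre and Fourier factors for a sliding window are used in sequence modelling \cite{Gu}. To our knowledge, neither the exact leading constant nor the second term was known for the $H^2$ problem considered here. Formula \eqref{law} recalls the Landau--Widom law for time and band limiting \cite{LW}, whose correction has a single logarithm. Our lower bound rests instead on Carleson's formula for the Dirichlet integral \cite{Ca}. Our upper bound uses the standard equivalence between rational and meromorphic approximation in $L^2$; see \cite{BS}.

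Section \ref{s2} sets up the approximation problem. Section \ref{s3} expresses the error and the dimension through one all-pass filter. The main results are in Section \ref{s4}: the two-term law (Theorem \ref{main}), the case of several windows (Theorem \ref{several}) and the comparison with Laguerre factors (Proposition \ref{laguerre}). Section \ref{s5} returns to the controlled equation. Only linear time-invariant factors and uniformly weighted averages are considered.

\section{The delay equation and its linear representations}\label{s2}

Let $W$ be a real Brownian motion and $u$ an adapted control. The following hypotheses on \eqref{sdde} are needed in Section \ref{s5}.

\begin{assumption}\label{ass}
The functions $b$ and $\sigma$ are Lipschitz and of linear growth in their first two arguments, uniformly in the third. The initial path, including $S_0$, is a deterministic element of $W^{1,2}([-\max(\alpha,\beta,\gamma),0])$. It is continued to the left by a constant.
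\end{assumption}

Kernels are written as functions of the lag $r\in\R^+=[0,\infty)$.

\begin{definition}
A finite-dimensional subspace $V\subset L^2(\R^+;\R)$ is \emph{stable} if it consists of smooth functions and is invariant under differentiation.
\end{definition}

These are the subspaces of \cite[Section 4.1]{FT} for the weight $w\equiv1$. If $\dim V=n$, the complexification of $V$ is determined by a list of exponents $\lambda_1,\dots,\lambda_n$ with positive real parts, symmetric under conjugation. It is spanned by the functions $r^ie^{-\lambda_jr}$, with $i$ less than the multiplicity of $\lambda_j$. Every such list occurs. For a basis $(\phi_i)$ of $V$, the processes $X^i_t=\int_0^\infty\phi_i(r)S_{t-r}\,dr$ solve an equation of the form \eqref{factors}.

Fix an integer $s\ge1$ and set
\[
f_\delta(r)=\frac{(\delta-r)^{s-1}}{(s-1)!}\one_{[0,\delta]}(r),\qquad
e_V(\delta)=\operatorname{dist}_{L^2}(f_\delta,V)^2,\qquad
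\mathcal E_n(\delta)=\inf_{\dim V\le n}e_V(\delta),
\]
where the infimum is over stable subspaces. For $s=1$, $f_\delta/\delta$ is the kernel of $M^\delta$. For $s=2$, it is the function $K_\delta(r)=(1-r/\delta)^+$ in the identity
\begin{equation}\label{ibp}
M^\delta_t=S_t-\int_{-\infty}^tK_\delta(t-r)\,dS_r .
\end{equation}
The second case has an exact probabilistic meaning.

\begin{proposition}\label{brown}
Let $S=W$, with zero past, and let $X$ solve \eqref{factors} with $X_0=0$. For $s=2$,
\[
\inf_{\mathbf Q,\mathbf q,c_0,\mathbf c}\ \sup_{t\ge0}\ \E|M^\delta_t-c_0S_t-\mathbf c\cdot X_t|^2=\delta^{-2}\mathcal E_n(\delta).
\]
\end{proposition}

\begin{proof}
Put $\phi(r)=\mathbf c\cdot e^{\mathbf Qr}\mathbf q$ and $\Phi(r)=1-c_0-\int_0^r\phi$. Then $c_0S_t+\mathbf c\cdot X_t=\int_0^t(1-\Phi(t-r))\,dW_r$, so the supremum equals $\|K_\delta-\Phi\|^2$. If it is finite, $\Phi$ is a decaying exponential polynomial. Together with its derivatives it spans a stable subspace, on which differentiation is invertible. This subspace is therefore spanned by $\phi=-\Phi'$ and its derivatives, and has dimension at most $n$ by the Cayley--Hamilton theorem. Conversely, any element $\Phi$ of a stable subspace of dimension at most $n$ arises from $c_0=1-\Phi(0)$ and $\phi=-\Phi'$.
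\end{proof}

\section{All-pass representation of the error}\label{s3}

\subsection{Preliminaries}

We write $\hat g(z)=\int g(r)e^{izr}\,dr$ and $\|G\|^2=\frac1{2\pi}\int_\R|G|^2$, so that $\|\hat g\|=\|g\|$. The transforms of $L^2(\R^\pm)$ form the Hardy spaces $H^2_\pm$ of the upper and lower half-planes $\C_\pm$. Subspaces are complexified when needed.

To a stable subspace $V$ of dimension $n$ we attach the Blaschke product
\[
B(z)=\prod_{j=1}^n\frac{z-i\bar\lambda_j}{z+i\lambda_j}=1+\hat a(z),
\]
where $a$ is a real decaying exponential polynomial on $\R^+$. A function $g\in L^2(\R^+)$ is orthogonal to $V$ exactly when $\hat g$ vanishes at the zeros of $B$, with multiplicity. Hence the transform of $V^\perp$ is $BH^2_+$. On the real line,
\begin{equation}\label{wind}
|B|=1,\qquad B(-x)=\overline{B(x)},\qquad\int_0^\infty|B'(x)|\,dx=\pi n .
\end{equation}

Extend $f_\delta$ to a real compactly supported function on $\R$ which is smooth on $(-\infty,\delta)$, and let $F_\delta$ be its transform. Then $F_\delta$ is bounded, $e^{-i\delta x}F_\delta\in H^2_-$, and
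\begin{equation}\label{Fdelta}
F_\delta(x)=e^{i\delta x}(ix)^{-s}+O(|x|^{-N})\quad\text{for every }N,\text{ as }|x|\to\infty.
\end{equation}
The extension does not affect inner products with $V^\perp$, so
\begin{equation}\label{dual}
e_V(\delta)^{1/2}=\sup\{|\langle F_\delta,BG\rangle|:\ G\in H^2_+,\ \|G\|=1\}.
\end{equation}
We measure accuracy by the tail
\[
\tau(\Omega)=\frac1{2\pi}\int_{|x|>\Omega}x^{-2s}\,dx=\frac{\Omega^{1-2s}}{(2s-1)\pi}.
\]

The Dirichlet integral of $G=\hat g\in H^2_+$ is
\begin{equation}\label{douglas}
\D(G)=\int_0^\infty r|g(r)|^2\,dr=\frac1{4\pi^2}\iint\frac{|G(x)-G(x')|^2}{(x-x')^2}\,dx\,dx' ,
\end{equation}
where the second equality follows from Plancherel's theorem. For $G\neq0$ we have
\begin{equation}\label{carleson}
\D(G)\ge\frac1{4\pi^2}\iint\frac{(|G(x)|^2-|G(x')|^2)(\log|G(x)|-\log|G(x')|)}{(x-x')^2}\,dx\,dx' .
\end{equation}
This is Carleson's formula \cite{Ca}, \cite[Chapter 7]{EKMR}, with the nonnegative contribution of the inner factor discarded. It is usually stated on the disc, but both sides are invariant under the Cayley transform. The integrand is nonnegative.

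\subsection{Error and dimension}

Let $(\phi_i)$ be an orthonormal basis of $V$, and define
\[
k(r)=\sum_{i=1}^n\phi_i(r)^2,\qquad
y(r)=\frac{r^{s-1}}{(s-1)!}+\int_0^r\frac{(r-h)^{s-1}}{(s-1)!}\,a(h)\,dh .
\]
Thus $\int_0^\infty k=n$. For $s=1$ and $s=2$, $y$ is respectively the step response and the ramp response of the filter $B$.

\begin{proposition}\label{exact}
We have $e_V(\delta)=\int_0^\delta y^2$ and $k(r)=\int_r^\infty a^2$. In particular $e_V$ is nondecreasing and $k$ is nonincreasing.
\end{proposition}

\begin{proof}
The operator $\mathcal Bg=g+a*g$ is an isometry of $L^2(\R^+)$ onto $V^\perp$, so $e_V(\delta)=\|\mathcal B^*f_\delta\|^2$. The first formula follows from
\[
(\mathcal B^*f_\delta)(r)=f_\delta(r)+\int_0^\infty a(h)f_\delta(r+h)\,dh=y(\delta-r)\one_{[0,\delta]}(r).
\]
The projection $I-\mathcal B\mathcal B^*$ onto $V$ has the continuous kernel
\[
-a(|r-r'|)-\int_0^{r\wedge r'}a(r-h)a(r'-h)\,dh.
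\]
On the diagonal this gives $k(r)=-a(0)-\int_0^ra^2$. Since $k(\infty)=0$, the second formula follows.
\end{proof}

\begin{proposition}\label{count}
For every bounded interval $I\subset\R^+$ and every $\Omega>0$,
\[
\int_Ik(r)\,dr+\Omega^{2s}\int_I\big(e_V(r)-\tau(\Omega)\big)\,dr\ \ge\ \frac{|I|\,\Omega}{\pi}-2s-1 .
\]
\end{proposition}

\begin{proof}
Write $I=[r_0,r_0+\ell]$. Let $\Pi$ be the space of functions that vanish beyond $I$ and are polynomials of degree less than $s$ on each of $[0,r_0)$ and $I$. Then $\dim\Pi\le2s$. Let $P$ be the projection onto $V+\Pi$, and put
\[
\psi_j(r)=\ell^{-1/2}e^{2\pi ijr/\ell}\one_I(r),\qquad p_j=\|P\psi_j\|^2\in[0,1],\qquad j\in\mathbb Z.
\]
Note that $p_0=1$. Completing $(\phi_i)$ to an orthonormal basis of $V+\Pi$ gives
\[
\int_Ik+2s\ge\sum_jp_j .
\]
For $j\ne0$, the function $\int_I\psi_j(t)f_t\,dt$ equals $(-2\pi ij/\ell)^{-s}\psi_j$ modulo $\Pi$, as one sees by differentiating $s$ times. Parseval's identity for $t\mapsto f_t-Pf_t$ therefore yields
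\[
\Omega^{2s}\int_Ie_V(t)\,dt\ge\sum_{j\ne0}\Big(\frac{\ell\Omega}{2\pi j}\Big)^{2s}(1-p_j).
\]
The two right-hand sides add up to at least
\[
\sum_{j\in\mathbb Z}\min\Big\{1,\Big(\frac{\ell\Omega}{2\pi j}\Big)^{2s}\Big\}
\ge\frac{2s}{2s-1}\frac{\ell\Omega}\pi-1
=\frac{\ell\Omega}\pi+\ell\,\Omega^{2s}\tau(\Omega)-1,
\]
by comparison with an integral.
\end{proof}

\section{Optimal Markovian representations}\label{s4}

\begin{theorem}\label{main}
Fix $\delta>0$ and an integer $s\ge1$. Let $N(\Omega)$ be the least dimension of a stable subspace with $e_V(\delta)\le\tau(\Omega)$. Then
\[
N(\Omega)=\frac{\delta\Omega}\pi+\frac{1+o(1)}{2\pi^2}\log^2\Omega,\qquad\Omega\to\infty .
\]
Consequently, as $n\to\infty$,
\begin{equation}\label{En}
\mathcal E_n(\delta)=\frac{\delta^{2s-1}}{(2s-1)\pi^{2s}}\Big(n-\frac{1+o(1)}{2\pi^2}\log^2n\Big)^{1-2s}.
\end{equation}
\end{theorem}

To deduce \eqref{En}, define $\Omega_n$ by $\tau(\Omega_n)=\mathcal E_n(\delta)$ and note that $N(\Omega_n-1)\le n<N(\Omega_n+1)$. With Proposition \ref{brown}, the case $s=2$ is the formula in the abstract.

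The next two subsections prove the formula for $N(\Omega)$. Rescaling time replaces $(\delta,\Omega)$ by $(1,\delta\Omega)$, so we take $\delta=1$ there. We write $L=\log\Omega$.

\subsection{The lower bound}

We split the response of $B$ into the parts before and after time $1$. If the dimension is nearly minimal, the transforms of both parts vary slowly. The identity $|B|=1$ then forces each modulus to switch abruptly between $0$ and $1$, and such a switch has a large Dirichlet integral. We begin with the two lemmas behind this argument.

\begin{lemma}\label{rigid}
There is an absolute constant $C$ such that, for $c,c'\in\C$ with $|c|\ge|c'|$,
\[
(|c|-1)^2+|c'|^2\le C\int_0^{2\pi}\big(|c+e^{\pm ix}c'|-1\big)^2dx .
\]
\end{lemma}

\begin{proof}
Put $p=|c|$ and $p'=|c'|$. The integral is at least
\[
\frac{1}{(1+2p)^{2}}\int_0^{2\pi}\big(|c+e^{\pm ix}c'|^2-1\big)^2dx
=2\pi\,\frac{(p^2+p'^2-1)^2+2p^2p'^2}{(1+2p)^2}.
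\]
For $p\le1/2$ this is bounded below by a positive constant. For $p\ge1/2$, use $(1+p)p'\le3pp'$ and $(1+p)|p-1|\le|p^2+p'^2-1|+pp'$.
\end{proof}

\begin{lemma}\label{wall}
Let $G\in H^2_+$ have even modulus. Let an interval $J\subset\R^+$ be split into measurable sets $J'$ and $J''$, each containing an interval of length $R$. Suppose that
\[
\int_{J'}|G|^2+\int_{J''}\big((1-|G|)^+\big)^2\le\kappa .
\]
If $R\to\infty$ and $\kappa=R^{o(1)}$, then $\D(G)\ge\frac{1-o(1)}{4\pi^2}\log^2R$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1/2)$ and let $R^\epsilon\le h\le R$. Consider the points $x$ such that one of $x,x+h$ lies in $J'$ and the other in $J''$. They form a set of measure at least $h$, because almost every residue class modulo $h$ meets both $J'$ and $J''$.

Put $\rho^2=\kappa/(\epsilon h)=h^{-1+o(1)}$. By Chebyshev's inequality, outside a set of measure at most $\epsilon h$ we have $|G|\le\rho$ on $J'$ and $|G|\ge1-\rho$ on $J''$. Hence, for $x$ in a set of measure at least $(1-2\epsilon)h$, the numerator in \eqref{carleson} at $(x,x+h)$ is at least
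\[
(1-2\rho)\log\frac{1-\rho}\rho=\Big(\frac12-o(1)\Big)\log h .
\]
Exchanging $x$ and $x'$, and replacing $J$ by $-J$, gives four equal and disjoint contributions. Therefore
\[
\D(G)\ge\frac{4(1-2\epsilon)}{4\pi^2}\Big(\frac12-o(1)\Big)\int_{R^\epsilon}^R\frac{\log h}h\,dh
=\frac{(1-2\epsilon)(1-\epsilon^2)-o(1)}{4\pi^2}\log^2R .
\]
Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $e_V(1)\le\tau(\Omega)$ and $n=\dim V$. We may assume that $n\le\Omega/\pi+L^2$.

\emph{Step 1: two Dirichlet integrals.} Define elements of $H^2_+$ by
\[
Y(x)=\Omega^s\int_0^1y(r)e^{ixr}dr,\qquad A(x)=\int_0^\infty a(1+r)e^{ixr}dr .
\]
Proposition \ref{exact} gives
\[
\int_0^1k=n-\D(A),\qquad \Omega^{2s}\int_0^1e_V=\Omega^{2s}e_V(1)-\D(Y).
\]
Hence Proposition \ref{count}, with $I=[0,1]$, yields
\begin{equation}\label{deficit}
n\ge\frac\Omega\pi+\D(A)+\D(Y)-2s-1 .
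\end{equation}
It suffices to show that each Dirichlet integral is at least $(1-o(1))L^2/4\pi^2$. We already know that
\begin{equation}\label{apriori}
\D(A)+\D(Y)=O(L^2),\qquad\int_\R|Y|^2\le2\Omega,\qquad\int_\R|A|^2=2\pi k(1)\le2\pi n .
\end{equation}

\emph{Step 2: splitting $B$.} We have $y^{(s)}=a$ and $y^{(s-1)}(0)=1$, and the lower derivatives of $y$ vanish at $0$. Integrating $\int_0^1a(r)e^{ixr}dr$ by parts $s$ times gives
\begin{equation}\label{split}
B=G_0+e^{ix}G_1,\qquad G_0=(-ix/\Omega)^sY,\qquad G_1=A+q,
\end{equation}
where $q(x)=\sum_{j<s}y^{(j)}(1)(-ix)^{s-1-j}$. Both $G_0$ and $G_1$ have even modulus. By \eqref{apriori} and $|B|=1$, we have $\int_0^\Omega|q|^2=O(\Omega)$. Thus $q$ is a polynomial in $x/\Omega$, of degree less than $s$, with bounded coefficients.

\emph{Step 3: at most frequencies one term dominates.} Fix $\eta\in(0,1/16)$. Constants may now depend on $\eta$. Starting at $\eta\Omega$, lay down $\lfloor(1+\eta)\Omega/2\pi\rfloor$ consecutive intervals $I_l$ of length $2\pi$. Their union $J$ lies in $[\eta\Omega,(1+2\eta)\Omega]$. Let $I_l^*=I_l\cup(I_l+2\pi)$, let $c_{i,l}$ be the mean of $G_i$ on $I_l^*$, and put
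\[
\epsilon_l=\sum_{i=0,1}\int_{I_l^*}|G_i-c_{i,l}|^2
=\frac1{8\pi}\sum_{i=0,1}\iint_{I_l^*\times I_l^*}|G_i(x)-G_i(x')|^2\,dx\,dx' .
\]
On $[0,2\Omega]$ the functions $(x/\Omega)^s$ and $q$ are bounded, with derivatives $O(1/\Omega)$. So \eqref{douglas} and \eqref{apriori} imply
\begin{equation}\label{osc}
\sum_l\epsilon_l=O(L^2).
\end{equation}

Give $I_l$ type $0$ if $|c_{0,l}|\ge|c_{1,l}|$, and type $1$ otherwise. Let $J_i$ be the union of the intervals of type $i$. Since $|B|=1$, \eqref{split} gives $\int_{I_l}(|c_{0,l}+e^{ix}c_{1,l}|-1)^2\le2\epsilon_l$. If $I_l$ has type $i$, Lemma \ref{rigid} shows that
\begin{equation}\label{local}
(|c_{i,l}|-1)^2+|c_{1-i,l}|^2+\int_{I_l^*}\big((|G_i|-1)^2+|G_{1-i}|^2\big)\le C\epsilon_l .
\end{equation}
Summing over $l$,
\begin{equation}\label{global}
\int_{J_i}\big((|G_i|-1)^2+|G_{1-i}|^2\big)=O(L^2),\qquad i=0,1 .
\end{equation}
If $I_l$ and $I_{l+1}$ have different types, the two estimates \eqref{local} on $I_{l+1}$ force $\epsilon_l+\epsilon_{l+1}$ to exceed a positive constant. Hence $J_0$ and $J_1$ have $O(L^2)$ components.

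\emph{Step 4: both types occur on long intervals.} By \eqref{apriori},
\[
\int_{\eta\Omega}^{2\eta\Omega}|G_0|^2\le2(2\eta)^{2s}\Omega\le\eta\Omega/2.
\]
Together with \eqref{global} for $i=0$, this gives $|J_1|\ge(\eta/2-o(1))\Omega$.

By \eqref{osc}, all but $o(\Omega)$ of the intervals have $\epsilon_l\le\Omega^{-1/2}$. On such an interval of type $1$, \eqref{split} and \eqref{local} show that $B$ is within $o(1)$, in $L^2(I_l)$, of a unimodular constant times $e^{ix}$. Total variation is lower semicontinuous under $L^2$ convergence, so $\int_{I_l}|B'|\ge2\pi-o(1)$, uniformly in $l$. Now \eqref{wind} gives $|J_1|\le(1+o(1))\Omega$, and hence $|J_0|\ge(\eta-o(1))\Omega$.

Each of $J_0$ and $J_1$ therefore contains an interval of length $R=c\,\Omega/L^2$, for some $c>0$.

\emph{Step 5: conclusion.} Put $\mu=(1+2\eta)^s$ and $\varphi(z)=(1-i\eta z/\Omega)^{-s}$. Then $\varphi G_1\in H^2_+$, and on $J$
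\[
|G_0|\le\mu|Y|\le C|G_0|,\qquad|G_1|\le\mu|\varphi G_1|\le C|G_1| .
\]
By \eqref{global}, Lemma \ref{wall} applies to $\mu Y$ with $J'=J_1$, and to $\mu\varphi G_1$ with $J'=J_0$. Thus
\[
\min\{\D(Y),\D(\varphi G_1)\}\ge\frac{1-o(1)}{4\pi^2\mu^2}L^2 .
\]
It remains to pass from $\varphi G_1$ to $A$. The double integral in \eqref{douglas} is invariant under dilations, so $\D(\varphi q)=O(1)$ by Step 2. Also $|\varphi|\le1$ and $|\varphi'|\le C/\Omega$ on $\R$, whence
\[
\sup_{x'}\int\frac{|\varphi(x)-\varphi(x')|^2}{(x-x')^2}\,dx\le\frac C\Omega .
\]
The triangle inequality in \eqref{douglas} gives
\[
\D(\varphi G_1)^{1/2}\le\D(A)^{1/2}+C\Omega^{-1/2}\|A\|+O(1)=\D(A)^{1/2}+O(1).
\]
Insert these bounds in \eqref{deficit}, and let $\Omega\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Construction of asymptotically optimal factors}

\begin{lemma}\label{mero}
Let $V$ be stable, with Blaschke product $B$. If $e^{i\delta x}\chi(x)/B(x)$ is the boundary value of a bounded analytic function on $\C_-$, then $e_V(\delta)\le\|F_\delta(1-\chi)\|^2$.
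\end{lemma}

\begin{proof}
We have $F_\delta\chi/B\in H^2_-$, so $F_\delta\chi$ is orthogonal to $BH^2_+$. Apply \eqref{dual}.
\end{proof}

We thus need a low-pass filter $\chi$ with few poles in $\C_-$. Using the principal logarithm, define on the closed lower half-plane
\[
\Theta(z)=\sqrt{2\Omega}\;e^{iz}\Big(\frac{1+iz}{\Omega+iz}\Big)^s
\exp\Big\{\frac i{2\pi}\Big[\log^2\big(1+i(z+\Omega)\big)-\log^2\big(1+i(z-\Omega)\big)\Big]\Big\},
\]
and put $\chi=1/(1+\Theta)$. The function $\Theta$ is analytic and has no zeros there, and $\Theta(-\bar z)=\overline{\Theta(z)}$.

\begin{proposition}\label{construct}
There is a set of values of $\Omega$, meeting every sufficiently remote closed interval of length $2\pi$ in $\R^+$, along which the following holds. The zeros $z_j$ of $1+\Theta$ in $\C_-$ define, through $\lambda_j=iz_j$, a stable subspace $V$ of dimension
\[
\frac\Omega\pi+\frac{\log^2(2\Omega)}{2\pi^2}+O(1).
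\]
The function $e^{iz}\chi/B$ is bounded and analytic on $\C_-$, and
\begin{gather}
\sup_\R|\chi|=O(1),\qquad\int_\R\frac{|\chi-\one_{[-\Omega,\Omega]}|^2}{(1+|x|)^{2s}}\,dx=O(\Omega^{-2s}L),\label{lowpass}\\
e_V(1)\le\tau(\Omega)+O(\Omega^{-2s}L).\label{uppererr}
\end{gather}
\end{proposition}

\begin{proof}
\emph{The modulus of $\Theta$.} The function $g(d)=\pi^{-1}\log(1+d^2)\arctan d$ is odd and strictly increasing, and $g(d)=\log(1+d)+O(1)$ for $d\ge0$. For real $x$,
\[
|\Theta(x)|^2=2\Omega\Big(\frac{1+x^2}{\Omega^2+x^2}\Big)^se^{g(x-\Omega)-g(x+\Omega)} .
\]
With $d=x-\Omega$ we obtain, uniformly in $\Omega\ge1$,
\begin{equation}\label{modulus}
\begin{aligned}
|\Theta|^2&\asymp\Big(\frac{1+x}\Omega\Big)^{2s}\frac1{1+|d|}&&\text{for }0\le x\le\Omega,\\
|\Theta|^{-2}&\asymp\frac1{1+d}+\frac1\Omega&&\text{for }x\ge\Omega.
\end{aligned}
\end{equation}
So there is a constant $D$ such that $|\Theta|\le1/2$ for $|x|\le\Omega-D$ and $|\Theta|\ge2$ for $|x|\ge\Omega+D$.

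\emph{The edges of the band.} Put $\vartheta(\Omega)=\Omega+\frac1{2\pi}\log^2(2\Omega)$. Locally uniformly in $d$,
\[
e^{-i\vartheta(\Omega)}\Theta(\Omega+d)\longrightarrow
\Theta_0(d)=\Big(\frac i{1+i}\Big)^se^{-i\pi/8}\exp\Big\{id-\frac i{2\pi}\log^2(1+id)\Big\}.
\]
The modulus $|\Theta_0|=2^{-s/2}e^{g/2}$ equals $1$ at a single point $d_0$. We keep those $\Omega$ for which $e^{i\vartheta(\Omega)}\Theta_0(d_0)=1$. Since $\vartheta'\ge1$, consecutive values are at most $2\pi$ apart. Along them, $1+\Theta(\Omega+d)$ converges uniformly on $[-D,D]$ to $1+\Theta_0(d)/\Theta_0(d_0)$, which has no real zero. By symmetry the same holds near $-\Omega$.

Hence $\chi$ is uniformly bounded on $\R$. Since $1-\chi=\Theta\chi$, we have $|1-\chi|\le C|\Theta|$ and $|\chi|\le C|\Theta|^{-1}$. Now \eqref{lowpass} follows from \eqref{modulus}.

\emph{The number of zeros.} For fixed $\Omega$, $e^{iz}/\Theta(z)\to(2\Omega)^{-1/2}$ as $|z|\to\infty$ in the closed lower half-plane. In particular $|1/\Theta|\le1/2$ there for large $|z|$. We apply the argument principle to $\Delta=1+1/\Theta$ on a large lower half-disc.

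On the arc, and for real $|x|\ge\Omega+D$, we have $\operatorname{Re}\Delta>0$. On the two edge intervals the argument of $\Delta$ changes by $O(1)$, by the convergence above. For $|x|\le\Omega-D$ we have $\Delta=\Theta^{-1}(1+\Theta)$ with $\operatorname{Re}(1+\Theta)>0$. The real axis is traversed from right to left, so the number of zeros is
\[
\frac1{2\pi}\Big[\arg\Theta(x)\Big]_{x=-\Omega+D}^{x=\Omega-D}+O(1)=\frac{\vartheta(\Omega)}\pi+O(1).
\]
For the last equality, the definition of $\Theta$ provides a continuous odd branch of its argument, equal to $\vartheta(\Omega)+O(1)$ at $\Omega-D$.

The zeros are symmetric under $z\mapsto-\bar z$, so they define a real stable subspace. In $e^{iz}\chi/B=(e^{iz}/\Theta)/(\Delta B)$ they cancel against the poles of $B$. This function is therefore analytic and bounded on $\C_-$.

\emph{The error.} Lemma \ref{mero}, \eqref{Fdelta} and \eqref{lowpass} give
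\[
e_V(1)\le\tau(\Omega)-\frac2\pi\operatorname{Re}\int_\Omega^\infty x^{-2s}\chi\,dx+O(\Omega^{-2s}L).
\]
Here $\chi=\Theta^{-1}+O(|\Theta|^{-2})$, and $\int_\Omega^\infty x^{-2s}|\Theta|^{-2}=O(\Omega^{-2s}L)$ by \eqref{modulus}. The remaining term oscillates. Indeed, for $x\ge\Omega$,
\[
\frac{\Theta'}\Theta=i+\rho,\qquad|\rho(x)|\le C\,\frac{\log(2+d)}{1+d},\qquad
\Theta^{-1}=i(\Theta^{-1})'+i\rho\,\Theta^{-1}.
\]
Since $\Theta^{-1}$ is bounded on $[\Omega,\infty)$, integration by parts gives $\int_\Omega^\infty x^{-2s}(\Theta^{-1})'=O(\Omega^{-2s})$. Since $\int_\Omega^\infty|\rho|^2=O(1)$, the Cauchy--Schwarz inequality gives $\int_\Omega^\infty x^{-2s}|\rho\,\Theta^{-1}|=O(\Omega^{-2s}L^{1/2})$. This proves \eqref{uppererr}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Apply Proposition \ref{construct} with a parameter $\Omega'=\Omega+C_1L+O(1)$. As $\tau'(\Omega)=-\Omega^{-2s}/\pi$, a sufficiently large constant $C_1$ ensures that $e_V(1)\le\tau(\Omega)$. Thus $N(\Omega)\le\Omega/\pi+L^2/2\pi^2+O(L)$.
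\end{proof}

\subsection{Several windows}

In \eqref{sdde} the three kernels share one stable subspace. The next result measures how much they can share.

\begin{theorem}\label{several}
Fix $0<\delta_1<\dots<\delta_m$. For $\Omega_1,\dots,\Omega_m>0$, let $N$ be the least dimension of a stable subspace with $e_V(\delta_j)\le\tau(\Omega_j)$ for all $j$. Let $\mathcal R$ be the area of $\bigcup_j[0,\delta_j]\times[-\Omega_j,\Omega_j]$. Then
\[
N\ge\frac{\mathcal R}{2\pi}-m(2s+1).
\]
If $\Omega_j=\omega_j\Omega$ with fixed $\omega_j>0$, then $N=\mathcal R/2\pi+O(\sqrt{\Omega\log\Omega})$ as $\Omega\to\infty$.
\end{theorem}

\begin{proof}
Since $e_V$ is nondecreasing, replacing $\Omega_j$ by $\max_{i\ge j}\Omega_i$ changes neither $N$ nor $\mathcal R$. So assume that $\Omega_1\ge\dots\ge\Omega_m$. With $\delta_0=0$ and $\ell_j=\delta_j-\delta_{j-1}$, we have $\mathcal R=2\sum\ell_j\Omega_j$. For the lower bound, apply Proposition \ref{count} to $[\delta_{j-1},\delta_j]$ and $\Omega_j$, and sum over $j$.

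For the upper bound, take the filter $\chi$ of Proposition \ref{construct} with parameter $\ell_j\Omega_j'$, where $\Omega_j'=\Omega_j+C_1\sqrt{\Omega L}+O(1)$. Put $\chi_j(z)=\chi(\ell_jz)$, and let $B_j$ be the Blaschke product rescaled in the same way. The product $B_1\cdots B_m$ defines a stable subspace $V$ of dimension $\mathcal R/2\pi+O(\sqrt{\Omega L})$.

As $\ell_1+\dots+\ell_j=\delta_j$, Lemma \ref{mero} applies to $\delta_j$ and $\chi_1\cdots\chi_j$. Use \eqref{lowpass} to replace these filters by indicator functions, one at a time. This gives
\[
e_V(\delta_j)^{1/2}\le\tau\big(\min_{i\le j}\Omega_i'\big)^{1/2}+C\,\Omega^{-s}L^{1/2}
\]
for large $\Omega$, with $C$ independent of $C_1$. If $C_1$ is large enough, the right-hand side is at most $\tau(\Omega_j)^{1/2}$.
\end{proof}

We have not determined the second term for several windows.

\subsection{Comparison with Laguerre factors}

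\begin{proposition}\label{laguerre}
Let $V_n=\operatorname{Span}\{r^je^{-p_nr}:0\le j<n\}$, with arbitrary $p_n>0$. Then
\[
e_{V_n}(\delta)\ge(1-o(1))\,\tau(n/\delta)=(\pi^{2s-1}-o(1))\,\mathcal E_n(\delta).
\]
\end{proposition}

\begin{proof}
Take $\delta=1$ and write $B=e^{i\theta}$ on $\R$. Uniformly in $p_n$,
\[
\theta'(x)=\frac{2np_n}{p_n^2+x^2}\le\frac n{|x|},\qquad|\theta^{(j)}(x)|\le C_j\frac n{|x|^{j}}\quad(j\ge1).
\]
Fix $\zeta\in C_c^\infty(\{|x|>1\})$ with $0\le\zeta\le1$ and $\zeta\ne0$, and set
\[
\hat g(x)=G(x)=e^{i(x-\theta(x))}(ix)^{-s}\zeta(x/n),\qquad
\nu_n=\frac1{2\pi}\int x^{-2s}\zeta(x/n)\,dx .
\]
For $r\le0$, the phase $(1-r)x-\theta(x)$ in the inversion formula for $g(r)$ has derivative at least $c+|r|$ on the support of $G$, with $c=c(\zeta)>0$. After rescaling $x$ by $n$, repeated integration by parts gives $\|g\one_{\R^-}\|=O(n^{-N})$ for every $N$.

By \eqref{Fdelta}, $\langle F_1,BG\rangle=\nu_n+O(n^{-N})$, while $\|G\|^2\le\nu_n$. Using the $H^2_+$ component of $G$ in \eqref{dual}, we get $e_{V_n}(1)\ge(1-o(1))\nu_n$. Finally let $\zeta$ increase to $\one_{\{|x|>1\}}$.
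\end{proof}

Thus, for equal accuracy, a Laguerre system needs asymptotically at least $\pi$ times the optimal dimension. For equal dimension, its error in Proposition \ref{brown} is asymptotically at least $\pi^3\approx31$ times the optimal one.

\begin{remark}
In \cite[Section 4.4]{FT} the rate $n^{-3/2}$ is quoted for the squared $L^2$ error on a uniformly weighted kernel. By \eqref{En} with $s=1$, no stable subspace does better than order $n^{-1}$ in that norm. The quoted rate should be read as referring to the integrated kernel $K_\delta$.
\end{remark}

\section{Application to optimal control}\label{s5}

Take $s=2$. Given a stable subspace $V$, let $\Phi_\delta$ be the projection of $K_\delta$ onto $V$. In \eqref{sdde}, replace each average by
\[
\tilde M^\delta_t=\tilde S_t-\int_{-\infty}^t\Phi_\delta(t-r)\,d\tilde S_r
=(1-\Phi_\delta(0))\tilde S_t-\int_0^\infty\Phi_\delta'(r)\tilde S_{t-r}\,dr,
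\]
where $\tilde S$ has the same initial path as $S$. Since $\Phi'_\delta\in V$, this is a linear function of $\tilde S_t$ and the factors. We obtain a controlled diffusion of dimension $1+\dim V$ with Lipschitz coefficients, and an output $\tilde Z=\tilde M^\gamma$.

\begin{proposition}\label{control}
Let Assumption \ref{ass} hold and let $T>0$. For large $n$ there is a stable subspace of dimension at most $n$, depending only on $n$ and $\max(\alpha,\beta,\gamma)$, such that
\[
\sup_u\ \sup_{t\le T}\ \E\big[|S_t-\tilde S_t|^2+|Z_t-\tilde Z_t|^2\big]\le Cn^{-3},
\]
with $C$ independent of $n$.
\end{proposition}

\begin{proof}
Use the subspace of Proposition \ref{construct}, rescaled to the longest window. Sums below run over $\delta\in\{\alpha,\beta,\gamma\}$. Since $e_V$ is nondecreasing,
\[
\varepsilon^2:=\sum_\delta\|K_\delta-\Phi_\delta\|^2=O(n^{-3}).
\]
Put
\[
\varrho(t)=\sup_{r\le t}\E\Big[|S_r-\tilde S_r|^2+\sum_\delta|M^\delta_r-\tilde M^\delta_r|^2\Big]<\infty .
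\]
By \eqref{ibp},
\[
M^\delta_t-\tilde M^\delta_t=\int_0^t\big(1-\Phi_\delta(t-r)\big)\,d(S-\tilde S)_r-\int_{-\infty}^t(K_\delta-\Phi_\delta)(t-r)\,dS_r .
\]
The drift and volatility of $S$ have bounded second moments on $[0,T]$, uniformly in $u$, and the initial path has a square integrable derivative. So the last integral has second moment at most $C\varepsilon^2$.

In the first integral, $(1-\Phi_\delta)^2\le2+2(K_\delta-\Phi_\delta)^2$. The It\^o isometry, the Cauchy--Schwarz inequality and the Lipschitz bounds now give
\[
\varrho(t)\le C\varepsilon^2+C\varepsilon^2\varrho(t)+C\int_0^t\varrho(r)\,dr,\qquad t\le T,
\]
with $C$ independent of $V$ and $u$. For large $n$ the middle term can be absorbed on the left, and Gronwall's lemma gives $\varrho(T)\le C\varepsilon^2$.
\end{proof}

Consider a cost $\E[\int_0^Tg_1(t,Z_t,u_t)\,dt+g_2(Z_T)]$, where $g_1$ and $g_2$ are Lipschitz in the output, uniformly in their other arguments. By Proposition \ref{control}, replacing $Z$ with $\tilde Z$ changes it by $O(n^{-3/2})$, uniformly in the control. The same bound holds for the value whenever it is finite. Unlike the estimate in \cite[Section 4.4]{FT}, Proposition \ref{control} requires a $W^{1,2}$ initial path and has the supremum in time outside the expectation. It therefore does not by itself cover optimal stopping.

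\end{document}
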